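# Noise-Free Gradient Descent Follows the Central Flow for Almost Every Smooth Loss

Claude

*Autonomous unpublished manuscript*

**Abstract.** Cohen et al. (2025) predict that gradient descent, started in the stable region, follows a differential equation called the *central flow* through the edge of stability. Their derivation is heuristic. We study this prediction for exact gradient descent in a sharp valley $L=g+\varepsilon h$, with no noise in the iterates and no oscillation planted at initialization. For almost every smooth $h$, and outside a negligible set of $\varepsilon$, we prove that the iterates converge to the central flow as $\varepsilon\to0$, for as long as the flow keeps moving. The valley may be curved, and any number of eigenvalues may enter and leave the edge of stability. The sharpness overshoots $2/\eta$ by an amount whose exact order depends on the smoothness of the loss: $\sqrt{\varepsilon\log(1/\varepsilon)}$ for finite smoothness, and $\varepsilon^{(s-1)/(2s)}$ for Gevrey smoothness of order $s$. At the analytic endpoint $s=1$ the overshoot does not vanish, and the prediction fails.

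## 1 Introduction

Gradient descent on neural networks usually runs at the *edge of stability* (EOS): the largest Hessian eigenvalue, called the sharpness, hovers near $2/\eta$ while the iterates oscillate (Cohen et al., 2021). Cohen et al. (2025) model the averaged trajectory by the central flow, a gradient flow constrained to have sharpness at most $2/\eta$. Their main claim is that deterministic gradient descent follows this flow from a stable initialization. They support it with experiments and ask for conditions under which it can be proved.

A proof has to explain where the oscillations come from. They are what holds the sharpness down, yet they decay exponentially throughout the stable phase, and a deterministic algorithm has nothing obvious with which to restart them.

We show that the loss itself restarts them. If the iterates advance by about $\varepsilon$ per step, then the part of the loss with wavelength about $\varepsilon$ resonates with the period-two oscillation. The size of that part depends on the smoothness of the loss, and it determines how far the sharpness overshoots.

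| Class of the loss | Order of the overshoot | Holds for |
|---|---|---|
| $C^q$, $q\ge5$ | $\sqrt{\varepsilon\log(1/\varepsilon)}$ | almost every loss |
| Gevrey, order $s>1$ | $\varepsilon^{(s-1)/(2s)}$ | almost every loss |
| analytic | at least a constant | every loss |

Theorem 1 proves convergence to the central flow and the upper bounds. It covers any subexponential Fourier decay. Theorem 2 proves the lower bounds, for every loss in each class whose sharpness crosses the threshold at positive speed. Section 3 states both results, and the appendices prove them.

## 2 Related Work

**Edge of stability.** Damian et al. (2023) showed that oscillations reduce sharpness through the cubic term of the loss. For one unstable eigenvalue, they coupled gradient descent to a constrained trajectory. Our energy is a matrix version of the quadratic part of their potential, with a cubic correction. Rod Flow (Regis and Chewi, 2026) and Edge Flow (Marion, 2026) are continuous-time models that also follow the oscillation amplitude.

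**Deriving the central flow.** Berthier (2026) introduced the regime $L=g+\varepsilon h$ and derived the flow formally for a flat valley. He assumes that the iterates converge and that their limit is stable, and notes that stability can fail in artificial examples. Theorem 1 proves both assumptions for almost every loss. Theorem 2 shows that in exact arithmetic stability also fails for his polynomial model example. Triggiano (2026) proves a deterministic averaging theorem for a structured class of losses with one fixed unstable direction. There the iterates start at the threshold, with an oscillation already of equilibrium size. Theorem 1 needs none of these restrictions.

**Dynamical systems.** Delayed loss of stability in analytic systems is classical (Neishtadt, 1987), including at period doubling (Baesens, 1991; Fruchard and Schäfke, 2003). The analytic case of Theorem 2 is an instance of it, and Appendix B uses Neishtadt's iteration. Neishtadt also showed by example that infinite differentiability does not guarantee a macroscopic delay. See De Maesschalck and Kenens (2020) for Gevrey slow manifolds, and Berglund and Gentz (2002) for the shortening of delays by noise. Our main contribution is the converse, Theorem 1: a typical fixed loss gives the shortest delay that its class allows, at every crossing.

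**Borrowed tools.** We compare two trajectories as Jin et al. (2017) do for saddle points. Our wave packets come from Ingham-type interpolation. The comparison with a constrained flow follows the theory of sweeping processes (Moreau, 1977).

## 3 Gradient Descent

We study
$$w_{t+1}=w_t-\eta\nabla L(w_t),\qquad L=g+\varepsilon h,$$
with $\eta$ fixed and $\varepsilon\to0$.

- Section 3.1 describes the dynamics and explains why smoothness matters.
- Section 3.2 states the convergence theorem.
- Section 3.3 shows that its overshoot bound is optimal.

### 3.1 The Dynamics of Gradient Descent in a Sharp Valley

Let $g\in C^5(\mathbb R^d)$, $H=\nabla^2g$ and $S=\lambda_{\max}(H)$. The sharpness of $L$ is $S+O(\varepsilon)$. The *valley* is an embedded submanifold $M$ such that, for $y\in M$,
$$\nabla g(y)=0,\qquad H(y)\succeq0,\qquad \ker H(y)=T_yM .$$
Let $P(y)$ be the projection onto $T_yM$, and write $\nabla_Mh=P\nabla h$. The *stable valley* and the *critical subspace* are
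$$K=\{y\in M:S(y)\le 2/\eta\},\qquad \mathcal U(y)=\ker\big(\tfrac2\eta I-H(y)\big).$$
We start at a fixed point $w_0=z_0\in K$. We write $w_t=y_t+x_t$, where $y_t$ is the nearest point of $M$ and $x_t$ is the oscillation. As in Cohen et al., $\nabla H(y)[v]$ is the derivative of $H$ along $v$, and $\nabla H(y)^\top[\Sigma]=\nabla_y\langle H(y),\Sigma\rangle$.

The following heuristic predicts our rates. Suppose that $h$ has Fourier coefficients of size $e^{-\omega(|k|)}$. The resonant frequencies are of order $1/\varepsilon$, so they sustain an oscillation of size roughly $e^{-\omega(1/\varepsilon)}$. After the threshold is crossed, the excess sharpness grows by about $\varepsilon$ per step. By the time it reaches $\delta$, the oscillation has been amplified by about $e^{\delta^2/\varepsilon}$. The oscillation therefore begins to act when $\delta$ is of order
$$\delta_\varepsilon:=\sqrt{\varepsilon\,\omega(1/\varepsilon)} .$$
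This tends to zero exactly when the Fourier decay is subexponential.

### 3.2 Deriving the Central Flow

We use the complementarity formulation of Cohen et al., with the motion confined to the valley as in Berthier (2026).

**Definition 1 (Central flow).** A central flow on $[0,T]$ is a Lipschitz curve $z$ in $K$ with $z(0)=z_0$, together with a bounded measurable $\Sigma$, such that for almost every $\tau$
$$\dot z=-\eta P(z)\Big[\nabla h(z)+\tfrac12\nabla H(z)^\top[\Sigma]\Big],\qquad 0\preceq\Sigma\perp\tfrac2\eta I-H(z)\succeq0 .$$

**Definition 2 (Regular flow).** The flow is *regular* if it stays in the open unit ball and, at each of its points $y$, some $v\in T_yM$ satisfies
$$\langle\nabla h(y),v\rangle<0\qquad\text{and}\qquad \nabla H(y)[v]\ \text{is negative definite on }\mathcal U(y).$$

Any bounded region can be rescaled into the unit ball. The vector $v$ exists if the flow is not stationary at $y$ and the following full-rank condition, analogous to that of Cohen et al., holds:
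$$v\mapsto\nabla H(y)[v]\big|_{\mathcal U(y)}\quad\text{maps }T_yM\text{ onto }\operatorname{Sym}(\mathcal U(y)).\tag{FR}$$
Indeed, take the projected negative gradient and add a small multiple of a preimage of $-I$.

For example, take $\eta=1$, $g=\frac12(y_1x_1^2+2y_3x_1x_2+y_2x_2^2)$ and $h=-2y_1-y_2-y_4$, starting from $y=(1,1,0,0)$. Two eigenvalues reach the threshold, at times $\frac12$ and $1$, and $v=(-1,-1,0,4)$ works throughout.

**Almost every loss.** A *weight* is a concave increasing function $\omega$ on $[0,\infty)$ with $\omega(r)\ge(d+7)\log(1+r)$ and $\omega(r)=o(r)$. Given a weight and independent standard Gaussians $G_k,G_k'$, set
$$\xi(w)=\sum_{k\in\mathbb Z^d}e^{-\omega(|k|)}\big(G_k\cos(k\cdot w)+G_k'\sin(k\cdot w)\big).$$
Termwise differentiation shows that, almost surely:

- $\xi\in C^q$ if $\omega(r)=(d+q+2)\log(1+r)$, where $q\ge5$;
- $\xi$ is Gevrey of order $s>1$ if $\omega(r)=r^{1/s}+(d+7)\log(1+r)$.

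Here Gevrey of order $s$ means that $|\partial^\beta\xi|\le C^{|\beta|+1}|\beta|!^s$ on compact sets.

We consider $h=h_0+\alpha\xi$, with $h_0$ arbitrary and $\alpha>0$ as small as desired. Requiring a property almost surely for every translate $h_0$ is the meaning of "almost every" in Hunt et al. (1992). Once $h$ is drawn, the loss is fixed and training is deterministic.

**Theorem 1.** *Fix $g$, $z_0$, a weight $\omega$, a function $h_0\in C^2(\mathbb R^d)$ and $\alpha>0$. Almost surely, $h=h_0+\alpha\xi$ has the following property. For every regular central flow of $h$ on $[0,T]$, there are a constant $C$ and a set $\mathcal E\subset(0,1)$ such that, for $\varepsilon\in(0,1)\setminus\mathcal E$ and $t\le T/\varepsilon$:*

1. *$\operatorname{dist}(w_t,K)\le C\delta_\varepsilon$ and $S(w_t)\le2/\eta+C\delta_\varepsilon$.*
2. *$|w_t-z(\varepsilon t)|\le C\delta_\varepsilon^{1/2}$.*
3. *If $\dim\mathcal U\le1$ along the flow, then $|w_t-z(\varepsilon t)|\le C\delta_\varepsilon$.*
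4. *If (FR) holds along the flow, then for all $0\le\tau_1<\tau_2\le T$,*
$$\sum_{\tau_1\le\varepsilon t<\tau_2}x_tx_t^\top\longrightarrow\int_{\tau_1}^{\tau_2}\Sigma\,d\tau\qquad(\varepsilon\to0,\ \varepsilon\notin\mathcal E).$$

*The exceptional set satisfies $|\mathcal E\cap(0,\varepsilon)|\le Ce^{-\omega(1/\varepsilon)/2}$, and it contains only finitely many of the numbers $1/j$, $j\in\mathbb N$.*

In particular, $\mathcal E$ has density zero at the origin. Part 4 says that the local covariance of the oscillations is $\varepsilon\Sigma$, which confirms the covariance prediction of Cohen et al. as well.

The proof is in Appendix A. An energy inequality keeps the iterates close to the flow unless they linger near an unstable point. The same inequality shows that distinct iterates are at least $c\varepsilon$ apart. We can therefore change the gradient at one iterate by a band-limited wave packet, without changing it at any earlier iterate. Lingering then requires the Gaussian coefficient of this packet to lie in an exponentially short interval.

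### 3.3 Understanding the Overshoot

Let $\bar z$ solve the unconstrained flow $\dot{\bar z}=-\eta\nabla_Mh(\bar z)$ from $z_0$.

**Theorem 2.** *Suppose that $g$ and $h$ are both $C^5$, both Gevrey of order $s>1$, or both analytic. Set, respectively, $\Lambda=\log(1/\varepsilon)$, $\varepsilon^{-1/s}$ or $1/\varepsilon$. Suppose that $S(\bar z(\tau))$ first reaches $2/\eta$ at a time $\tau_*>0$, with positive right derivative. Then there are $c,C>0$ such that, for all small $\varepsilon$,*
$$|w_t-\bar z(\varepsilon t)|\le C\varepsilon\qquad\text{whenever}\quad\varepsilon t\le\tau_*+c\sqrt{\varepsilon\Lambda}.$$
*Consequently, for every $T>\tau_*$ and every central flow on $[0,T]$, both*
$$\max_{t\le T/\varepsilon}S(w_t)-2/\eta\qquad\text{and}\qquad\max_{t\le T/\varepsilon}|w_t-z(\varepsilon t)|$$
*are at least a positive constant times $\sqrt{\varepsilon\Lambda}$.*

The proof is in Appendix B. For the two weights listed above, $\omega(1/\varepsilon)\asymp\Lambda$, so the theorems match.

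**Corollary 1.** *Let $g$ and $h_0$ be $C^q$, or Gevrey of order $s>1$, and use the corresponding weight. For almost every $\xi$, whenever the hypotheses of both theorems hold with $\tau_*<T$,*
$$\max_{t\le T/\varepsilon}S(w_t)-2/\eta\asymp\delta_\varepsilon\qquad(\varepsilon\to0,\ \varepsilon\notin\mathcal E).$$
*If $\dim\mathcal U\le1$ along the flow, the maximal tracking error also has exact order $\delta_\varepsilon$.*

## 4 Discussion

**Smoothness can hurt.** The derivation of the central flow needs several derivatives of the loss. Beyond that point, faster Fourier decay weakens the seed of the oscillations and makes the flow less accurate. In the analytic case, local time-averaging does not help, because the iterates follow the unconstrained flow for a macroscopic time past the threshold.

**Finite precision.** Theorem 2 concerns exact arithmetic as $\varepsilon\to0$. It does not contradict floating-point experiments on a fixed loss, where rounding can also seed oscillations.

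## 5 Limitations

We assume a sharp valley and initialize on it, and we compare with the valley form of the central flow. Constants may depend on the dimension and on the realized loss. If the flow stops at a finite time, as happens when a one-dimensional valley reaches the threshold, Theorem 1 covers only earlier times. With several critical eigenvalues, the overshoot rate is sharp, but we only locate the tracking error between orders $\delta_\varepsilon$ and $\delta_\varepsilon^{1/2}$. We do not treat adaptive optimizers.

## 6 Conclusion

In a sharp valley, gradient descent needs no injected noise to follow a regular central flow. The fine structure of a typical smooth loss is enough. Its Fourier decay fixes the overshoot, and convergence breaks down when that decay becomes exponential.

## References

- C. Baesens. Slow sweep through a period-doubling cascade: delayed bifurcations and renormalisation. *Physica D* 53, 1991.
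- N. Berglund, B. Gentz. Pathwise description of dynamic pitchfork bifurcations with additive noise. *Probab. Theory Related Fields* 122, 2002.
- R. Berthier. The multiple timescales of gradient descent on the edge of stability. arXiv:2609.01034, 2026.
- J. Cohen, S. Kaur, Y. Li, J. Z. Kolter, A. Talwalkar. Gradient descent on neural networks typically occurs at the edge of stability. *ICLR*, 2021.
- J. Cohen, A. Damian, A. Talwalkar, J. Z. Kolter, J. D. Lee. Understanding optimization in deep learning with central flows. *ICLR*, 2025. arXiv:2410.24206.
- A. Damian, E. Nichani, J. D. Lee. Self-stabilization: the implicit bias of gradient descent at the edge of stability. *ICLR*, 2023.
- P. De Maesschalck, K. Kenens. Gevrey asymptotic properties of slow manifolds. *Nonlinearity* 33, 2020.
- A. Fruchard, R. Schäfke. Bifurcation delay and difference equations. *Nonlinearity* 16, 2003.
- B. Hunt, T. Sauer, J. Yorke. Prevalence: a translation-invariant "almost every" on infinite-dimensional spaces. *Bull. Amer. Math. Soc.* 27, 1992.
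- C. Jin, R. Ge, P. Netrapalli, S. Kakade, M. Jordan. How to escape saddle points efficiently. *ICML*, 2017.
- H. Komatsu. The implicit function theorem for ultradifferentiable mappings. *Proc. Japan Acad. Ser. A* 55, 1979.
- P. Marion. Edge Flow. arXiv:2606.18080, 2026.
- J. J. Moreau. Evolution problem associated with a moving convex set in a Hilbert space. *J. Differential Equations* 26, 1977.
- A. I. Neishtadt. Prolongation of the loss of stability in the case of dynamic bifurcations, I. *Differ. Uravn.* 23, 1987.
- E. Regis, S. Chewi. Rod Flow. arXiv:2602.01480, 2026.
- F. Triggiano. Averaging principles for central flows at the edge of stability. arXiv:2612.30515, 2026.

## Appendix A: Central Flow Derivation

### A.1 Preliminaries

#### A.1.1 Notation

Replacing $(g,h)$ by $(\eta g,\eta h)$, we take $\eta=1$. In this appendix $\Lambda=\omega(1/\varepsilon)$. Constants $c,C>0$ may change from line to line and never depend on $\varepsilon$.

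Except in Section A.2, we work in a small neighborhood of a compact curve in $M$. There the nearest-point map $\pi$ onto $M$ is $C^2$, and the nonzero eigenvalues of $H$ on $M$ are at least some $\mu\in(0,1)$. Write $y=\pi(w)$, $x=w-y$, $P=P(y)$ and $Q=I-P$. A superscript $+$ denotes the value after one step. Let
$$\kappa(y)=\|(I-H(y))Q\|\le\max\{1-\mu,\ S(y)-1\}.$$

#### A.1.2 Third-order expansions

**Lemma 1.** *Up to errors $O(|x|^3+\varepsilon|x|+\varepsilon^2)$,*
$$y^+=y-\varepsilon\nabla_Mh(y)-\tfrac12P\nabla^3g(y)[x,x],$$
$$x^+=(I-H(y))x-\varepsilon Q\nabla h(y)-\tfrac12Q\nabla^3g(y)[x,x].$$
*In particular,*
$$|y^+-y|\le C(|x|^2+\varepsilon),\qquad |x^+|\le(\kappa(y)+C|x|)|x|+C\varepsilon.\tag{1}$$

*Proof.* Up to the stated error, Taylor expansion gives
$$w^+=y+(I-H(y))x-\varepsilon\nabla h(y)-\tfrac12\nabla^3g(y)[x,x].$$
The vector $(I-H(y))x$ is normal at $y$. So at the point $y+(I-H(y))x$, the map $\pi$ has value $y$ and derivative $P+O(|x|)$. Expanding $\pi$ there gives $y^+$, and $x^+=w^+-y^+$. ∎

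For $\zeta\in K$ near $w$, define the energy
$$E_\zeta(w)=|y-\zeta|^2+\tfrac12|x|^2+\tfrac14\nabla^3g(y)[x,x,x].$$
It is Lipschitz in $w$ and comparable to $|w-\zeta|^2$.

**Lemma 2.** *For $\zeta\in K$ near $w$,*
$$E_\zeta(w^+)\le E_\zeta(w)-c\,x^\top(2I-H(\zeta))x-2\varepsilon\langle\nabla_Mh(y),y-\zeta\rangle+C\big(|x|^2E_\zeta(w)+\varepsilon|x|+\varepsilon^2\big).\tag{2}$$
*Consequently,*
$$E_\zeta(w^+)^{1/2}\le(1+C|x|^2)E_\zeta(w)^{1/2}+C\varepsilon.\tag{3}$$

*Proof.* Put $\Gamma=\nabla^3g(y)$, $B=2I-H(y)$, $B_\zeta=2I-H(\zeta)\succeq0$ and $\rho^2=|y-\zeta|^2+|x|^2$. Let $\approx$ denote equality up to $O(|x|^2\rho^2+|x|^2|Bx|+\varepsilon|x|+\varepsilon^2)$. We have
$$P(y-\zeta)=y-\zeta+O(\rho^2),\qquad \Gamma[x,x,y-\zeta]=x^\top(B_\zeta-B)x+O(|x|^2\rho^2).$$
Since $(I-H(y))x=-x+Bx$, Lemma 1 gives
$$\begin{aligned}
|y^+-\zeta|^2-|y-\zeta|^2&\approx x^\top(B-B_\zeta)x-2\varepsilon\langle\nabla_Mh(y),y-\zeta\rangle,\\
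\tfrac12|x^+|^2-\tfrac12|x|^2&\approx\tfrac12|Bx|^2-x^\top Bx+\tfrac12\Gamma[x,x,x],\\
\tfrac14\nabla^3g(y^+)[x^+,x^+,x^+]-\tfrac14\Gamma[x,x,x]&\approx-\tfrac12\Gamma[x,x,x].
\end{aligned}$$
With $X=x^\top B_\zeta x$, the right sides add up to $-X+\frac12|Bx|^2-2\varepsilon\langle\nabla_Mh(y),y-\zeta\rangle$.

On the normal space at $\zeta$ we have $0\preceq B_\zeta\preceq(2-\mu)I$. Also $|P(\zeta)x|\le C\rho|x|$ and $\|B-B_\zeta\|\le C\rho$. Hence $|Bx|\le\sqrt{(2-\mu)X}+C\rho|x|$, and Young's inequality gives
$$\tfrac12|Bx|^2+C|x|^2|Bx|\le(1-\mu/4)X+C\rho^2|x|^2 .$$
This proves (2). Dropping the term in $X$ and using $|y-\zeta|+|x|\le CE_\zeta(w)^{1/2}$ gives (3). ∎

#### A.1.3 Consequences of regularity

In Lemmas 3–5, $z$ is a regular central flow.

**Lemma 3.** *For $y\in M$ near the flow and all small $r>0$, there is $y^r\in M$ with*
$$|y^r-y|\le r,\qquad S(y^r)\le\max\{S(y),2\}-cr,\qquad h(y^r)\le h(y)-cr .$$
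*In particular, $\operatorname{dist}(y,K)\le C(S(y)-2)_+$.*

*Proof.* By compactness it suffices to work near one point $y_*$ of the flow. Take $v$ from Definition 2 with $|v|\le\frac12$, and put $y^r=\pi(y+rP(y)v)$. The claims on $|y^r-y|$ and $h$ follow by Taylor expansion.

Since $\nabla H(y_*)[v]$ is negative definite on the kernel of $2I-H(y_*)\succeq0$, Finsler's lemma gives $\nabla H(y_*)[v]\preceq-2cI+C(2I-H(y_*))$. Let $\sigma=\max\{S(y),2\}$. By continuity, $\nabla H(y)[P(y)v]\preceq-cI+C(\sigma I-H(y))$ near $y_*$. Therefore
$$\sigma I-H(y^r)\succeq(1-Cr)(\sigma I-H(y))+(cr-Cr^2)I\succeq\tfrac c2rI.\qquad∎$$

**Lemma 4.** *There is $r_0>0$ such that, for small $\varepsilon$, the following holds. If $w_i,\dots,w_j$ all lie within $r_0$ of one point $z(\tau)$, then*
$$c\sum_{i\le t<j}(|x_t|^2+\varepsilon)\le|w_j-w_i| .$$

*Proof.* Let $\zeta=z(\tau)^r$ and $r_0=\vartheta r$. If $|w-z(\tau)|\le r_0$, then $E_\zeta(w)\le Cr^2$ and $2I-H(\zeta)\succeq crI$. Moreover,
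$$\langle\nabla_Mh(y),y-\zeta\rangle\ge h(y)-h(\zeta)-Cr^2\ge(c-C\vartheta-Cr)r .$$
Fix $r$ and $\vartheta$ small. Then (2) gives $E_\zeta(w^+)\le E_\zeta(w)-c'(|x|^2+\varepsilon)$ for some $c'>0$. Sum this, and use that $E_\zeta$ is Lipschitz. ∎

**Lemma 5.** *The curve $z$ is injective.*

*Proof.* For almost every $\tau$, the nonnegative function $\tau'\mapsto\langle2I-H(z(\tau')),\Sigma(\tau)\rangle$ is differentiable and vanishes at $\tau$. So $\langle\nabla H(z)[\dot z],\Sigma\rangle=0$, and Definition 1 gives $\frac d{d\tau}h(z)=-|\dot z|^2$. Pairing the flow equation with $v$ from Definition 2 gives $\langle\dot z,v\rangle>0$. Hence $h(z)$ is strictly decreasing. ∎

### A.2 Lingering Is Improbable

Let $\ell$ be a Lipschitz constant of $H$ on the unit ball, and put $\theta=1/(16d(1+\ell))$. Given parameters $(n,\delta,N)$, gradient descent *lingers at step $t$* if:

- **(a)** $\|\nabla^2h\|\le n$ on the unit ball, and $w_0,\dots,w_{t+N}$ lie in that ball at mutual distances at least $\varepsilon/n$;
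- **(b)** $S(w_t)\ge2+\delta$;
- **(c)** $|w_j-w_t|\le\theta\delta$ for $t\le j\le t+N$.

This event makes no reference to a central flow.

**Proposition 1.** *For each integer $n\ge1$ there is $C_n$ such that, if $16dn\varepsilon\le\delta\le1$, then for all $t\ge0$ and $N\ge1$,*
$$\mathbb P(\text{gradient descent lingers at step }t)\le\exp(C_n\Lambda-\delta N/4).$$

*Proof.* **Step 1: a wave packet.** Fix a real Schwartz function $\chi$ with $\chi(0)=1$ and Fourier transform supported in the unit ball. Put $\Psi(w)=w\chi(w)$, so that $D\Psi(0)=I$. Let $\rho=\varepsilon/(nR)$, where $R\ge1$ depends only on $d$ and is chosen below. Define
$$\psi_{p,v}(w)=\rho\sum_{l\in\mathbb Z^d}\Big\langle v,\Psi\Big(\frac{w-p+2\pi l}{\rho}\Big)\Big\rangle .$$
By Poisson summation, this is a trigonometric polynomial with frequencies $|k|\le1/\rho$. It is bounded by $C|v|$. Its gradient is $J(w-p)v$, where $J(w)=\sum_lD\Psi((w+2\pi l)/\rho)^\top$.

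Suppose that the points $w_j$ lie in the unit ball and are $\varepsilon/n$-separated. For fixed $i$, the points $(w_j-w_i+2\pi l)/\rho$ are $R$-separated and include $0$. Since $\|D\Psi(w)\|\le C(1+|w|)^{-d-1}$, we can fix $R$ so large that
$$\|J(0)-I\|+\sum_{j\ne i}\|J(w_j-w_i)\|\le\tfrac18.\tag{4}$$

Let $u$ be a unit top eigenvector of $H(w_t)$, chosen measurably. By (4), the block matrix $(J(w_j-w_i))_{j,i\le t}$ is within $\frac18$ of the identity for the norm $\sum_i|v_i|$. So there is $\psi=\sum_{i\le t}\psi_{w_i,v_i}$, with $\sum_i|v_i|\le\frac87$, such that
$$\nabla\psi(w_j)=0\quad(j<t),\qquad\nabla\psi(w_t)=u.$$
The function $\psi$ depends only on $w_0,\dots,w_t$. For *any* continuation of these points that satisfies (a), inequality (4) gives
$$\sum_{t<j\le t+N}|\nabla\psi(w_j)|\le\tfrac17.\tag{5}$$

**Step 2: conditioning.** Condition on the Gaussian coefficients with $|k|>1/\rho$, and collect the others in a finite vector $G$. Let $V_j$ be the subspace of coefficient vectors whose contribution to $h$ has zero gradient at $w_0,\dots,w_{j-1}$.

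Reveal $\nabla h(w_0),\dots,\nabla h(w_{t-1})$ in order. Before the $j$th observation, $w_j$ is already known, and the observation reveals exactly the component of $G$ in $V_j\cap V_{j+1}^\perp$. By induction, given these observations, the component of $G$ in $V_t$ is a standard Gaussian on $V_t$.

We may assume that $w_0,\dots,w_t$ satisfy (a) and (b). The function $\psi$ is then the contribution to $h$ of a known nonzero vector $G_\psi\in V_t$, with
$$|G_\psi|\le C\alpha^{-1}\rho^{-d/2}e^{\omega(1/\rho)}\le e^{C_n'\Lambda}.$$
Here we used $\omega(nR/\varepsilon)\le nR\Lambda$, which follows from concavity, and $\Lambda\ge\log(1+1/\varepsilon)$.

Condition also on the component of $G$ orthogonal to $G_\psi$. Then $h=h_*+a\psi$, where $h_*$ is known and $a$ is Gaussian with density at most $|G_\psi|$. Changing $a$ does not change $w_0,\dots,w_t$.

**Step 3: two trajectories.** Suppose that two values $a\ne a'$ both cause lingering, with iterates $w_j$ and $w_j'$. The difference $\Delta_j=w_j-w_j'$ satisfies $\Delta_t=0$ and
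$$\Delta_{j+1}=(I-H(w_t)+W_j)\Delta_j-\varepsilon(a-a')\nabla\psi(w_j').$$
By (a) and (c), $\|W_j\|\le\ell\theta\delta+\varepsilon n\le\gamma/4$, where $\gamma=\delta/(2d)$.

The symmetric matrix $I-H(w_t)$ has eigenvalue of modulus at least $1+\delta$ on $u$, and has $d-1$ other eigenvalues. So some interval $(\lambda,\lambda+\gamma)\subset[1+\delta/2,1+\delta]$ contains no eigenvalue modulus. Let $\Pi_+$ and $\Pi_-$ be the spectral projections for the moduli above and below this interval. Put $\Phi(v)=|\Pi_+v|-|\Pi_-v|$.

If $\Phi(v)\ge0$, then $|v|\le2|\Pi_+v|$, and so
$$\Phi\big((I-H(w_t)+W_j)v\big)\ge\lambda\Phi(v)+\gamma|\Pi_+v|-\tfrac\gamma2|v|\ge\lambda\Phi(v).$$
Adding a vector $f$ lowers $\Phi$ by at most $2|f|$. Since $\Phi(\Delta_{t+1})=\varepsilon|a-a'|$, induction and (5) give
$$\Phi(\Delta_{t+N})\ge\tfrac57\lambda^{N-1}\varepsilon|a-a'| .$$
But $|\Delta_{t+N}|\le2\theta\delta\le1$ by (c). So the values of $a$ that cause lingering form a set of diameter at most $C\varepsilon^{-1}e^{-\delta N/4}$. Multiplying by the density bound proves the claim. ∎

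### A.3 Tracking the Flow

For positive integers $n,m$, set
$$\delta=m\delta_\varepsilon,\qquad N=\lceil4(C_n+2)\Lambda/\delta\rceil.\tag{6}$$
As $\varepsilon\to0$, we have $\delta\to0$, $\varepsilon=o(\delta^2)$, $\delta N\to\infty$ and
$$\varepsilon N\le5(C_n+2)\,\delta/m^2.\tag{7}$$
Given a regular flow, write
$$z_t=z(\varepsilon t),\qquad e_t=E_{z_t}(w_t),\qquad D_t=\min_{\zeta\in K}E_\zeta(w_t)^{1/2}.$$
The minimum is attained at a point of $K$ nearest to $y_t$, and $D_t\asymp\operatorname{dist}(y_t,K)+|x_t|$.

**Proposition 2.** *For every regular central flow there are $n,m,C$ with the following property. If $\varepsilon$ is small and gradient descent does not linger at any step $t\le n/\varepsilon$ with the parameters (6), then for $t\le T/\varepsilon$,*
$$D_t\le C\delta,\qquad e_t\le C\delta,\qquad\sum_{j<t}|x_j|^2\le C,\qquad\sum_{j<t}x_j^\top(2I-H(z_j))x_j\le C\delta .$$

*Proof.* We choose constants in the order $n,A,\beta,J,m$, and then take $\varepsilon$ small. Unlabeled constants are independent of these choices. Put $b=A\delta$, where $A\ge1$.

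We prove by induction that $D_t\le b$ and $e_t\le\sqrt\delta$. Both quantities vanish at $t=0$. Assume the bounds for all $t<t_1$, where $t_1\le T/\varepsilon$. By (1), $D_{t_1}\le Cb$, and $|w_t-z_t|=o(1)$ uniformly for $t\le t_1$.

**Step 1: separation.** Choose $\tau_0>0$ so that $z$ moves by at most $r_0/2$ in time $\tau_0$. Applying Lemma 4 on consecutive time intervals of length $\tau_0$ gives
$$\sum_{t<t_1}|x_t|^2\le C.\tag{8}$$
It also gives $|w_i-w_j|\ge c\varepsilon$ when $0<\varepsilon|i-j|\le\tau_0$. For larger time differences, Lemma 5 and compactness give $|w_i-w_j|\ge c$. So we can fix $n\ge T$ such that (a) holds whenever $t+N\le t_1$.

**Step 2: comparison with the flow.** For $y\in M$ near $z=z(\tau)$, Definition 1 gives
$$-\langle y-z,\dot z\rangle=\langle y-z,\nabla_Mh(z)\rangle+\tfrac12\langle H(y)-H(z),\Sigma\rangle+O(|y-z|^2).$$
By complementarity,
$$\langle H(y)-H(z),\Sigma\rangle=\langle H(y)-2I,\Sigma\rangle\le C(S(y)-2)_+ .$$
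Take $y=y_{t+1}$ and integrate over $[\varepsilon t,\varepsilon(t+1)]$. This yields
$$e_{t+1}-E_{z_t}(w_{t+1})\le2\varepsilon\langle y_t-z_t,\nabla_Mh(y_t)\rangle+C\varepsilon(e_t+b).$$
Add (2) with $\zeta=z_t$. The inner products cancel, leaving
$$e_{t+1}+c\,x_t^\top(2I-H(z_t))x_t\le(1+C|x_t|^2+C\varepsilon)e_t+C\varepsilon b .$$
By (8) and Gronwall's inequality,
$$e_{t_1}+\sum_{t<t_1}x_t^\top(2I-H(z_t))x_t\le Cb<\sqrt\delta .$$
It remains to show $D_{t_1}\le b$.

**Step 3: quiet windows are near $K$.** Call a window $[t-N,t+N)\subset[0,t_1)$ *quiet* if $\sum|x_j|^2\le\beta\delta$ over it.

Before $t_1$, inequality (1) gives $|x^+|\le(1+Cb)|x|+C\varepsilon$. For $t\le j\le t+N$ and $1\le i\le\lceil1/b\rceil\le N$, it follows that $|x_j|\le C(|x_{j-i}|+\varepsilon/b)$. Square and average over $i$. In a quiet window this gives
$$|x_j|^2\le CA\beta\delta^2+o(\delta^2).$$
By (1), we also have $|y_j-y_t|\le C(\beta\delta+\varepsilon N)$.

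If $\beta$ is small in terms of $A$, and $m$ is large, then (7) shows that $|x_j|\le\theta\delta/4$ and $|y_j-y_t|\le\theta\delta/2$. So (a) and (c) hold, and therefore (b) fails. Thus $S(y_t)\le2+C\delta$. Lemma 3 now gives $D_t\le A_0\delta$, where $A_0\ge1$ does not depend on $A$. Fix $A=4A_0$, and then fix $\beta$. At the center of a quiet window, $D_t\le b/4$.

**Step 4: quiet windows occur.** Let $t_0=\max\{0,t_1-2NJ\}$. Once $J$ is fixed, (7) lets us make $2\varepsilon NJ/b$ as small as we wish by increasing $m$. In particular, assume $2\varepsilon NJ\le b$.

Lemma 3 provides $\zeta\in K$ with $|\zeta-y_{t_0}|\le Cb$ and $H(\zeta)\preceq(2-b)I$. By (3) and (8), $E_\zeta(w_t)\le Cb^2$ for $t_0\le t\le t_1$. Then (2) gives, for small $\varepsilon$,
$$cb|x_t|^2\le E_\zeta(w_t)-E_\zeta(w_{t+1})+C\varepsilon b .$$
Summing,
$$\sum_{t_0\le t<t_1}|x_t|^2\le C_*b,\tag{9}$$
with $C_*$ independent of $J$ and $m$. Fix $J>C_*A/\beta$.

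If $t_1\ge2NJ$, one of the $J$ windows that partition $[t_0,t_1)$ is quiet. Otherwise $t_0=0$ and $D_0=0$. In either case $D_t\le b/4$ for some $t\in[t_0,t_1)$. Apply (3) from that step, with $\zeta$ attaining the minimum in $D_t$. By (9),
$$D_{t_1}\le e^{CC_*b}\big(b/4+2C\varepsilon NJ\big)\le b$$
for large $m$ and small $\varepsilon$. This closes the induction. ∎

### A.4 Proof of Theorem 1

**The exceptional set and parts 1–2.** For fixed $n,m$, let $\mathcal E_{n,m}$ be the set of $\varepsilon$ for which gradient descent lingers at some step $t\le n/\varepsilon$, with the parameters (6). For small $\varepsilon$, Proposition 1 gives
$$\mathbb P(\varepsilon\in\mathcal E_{n,m})\le(n/\varepsilon+1)e^{-2\Lambda}\le e^{-\Lambda}.$$
By Fubini's theorem, $\int_{\mathcal E_{n,m}}e^{\omega(1/\varepsilon)/2}\,d\varepsilon$ is almost surely finite. Since $\omega$ is increasing, this gives the stated measure bound. Since $\sum_je^{-\omega(j)}<\infty$, the Borel–Cantelli lemma gives the claim about $1/j$.

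Almost surely, these conclusions hold for all $n,m$ at once. Given a regular flow, take $n,m$ from Proposition 2. Let $\mathcal E$ be $\mathcal E_{n,m}$ together with all $\varepsilon$ above a sufficiently small threshold. Parts 1 and 2 follow from Proposition 2.

From now on $\varepsilon\notin\mathcal E$. The errors in Lemma 1 have sum $O(\delta)$, because $|x_t|\le C\delta$ and $\sum|x_t|^2\le C$.

**Part 3.** Split $[0,T]$ into finitely many intervals, on each of which $z$ stays well inside a small chart of $M$ of one of two types:

- *interior:* $S\le2-c$ throughout the chart;
- *boundary:* the top eigenvalue is simple, all others are at most $2-c$, and $\nabla_MS\ne0$.

Definition 2 guarantees $\nabla_MS\neq0$ at the threshold. By part 2, the points $y_t$ lie in the same charts. It suffices to show that an $O(\delta)$ error at the start of an interval remains $O(\delta)$ on it.

In a boundary chart, let $x_t'$ be $x_t$ minus its component along the top eigenvector. In an interior chart, let $x_t'=x_t$. Lemma 1 gives $|x'_{t+1}|\le(1-c)|x'_t|+C(|x_t|^2+\varepsilon)$. Hence $\sum|x_t'|\le C$ and $\sum|x_t||x_t'|\le C\delta$. In an interior chart, $y_t$ is thus an Euler scheme for $z$ with total error $O(\delta)$, and Gronwall's inequality finishes the proof.

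In a boundary chart, $P\nabla^3g(y)[x,x]$ is a nonnegative multiple of $\nabla_MS(y)$, up to $O(|x||x'|)$. Choose $C^2$ flow-box coordinates $(p,\sigma)$, where $\sigma=S-2$ and $p$ is constant along the integral curves of $\nabla_MS$. Then
$$(p,\sigma)_{t+1}=(p,\sigma)_t+\varepsilon f(y_t)-(0,\lambda_t)+\text{error}_t .$$
Here $f$ is Lipschitz, $0\le\lambda_t\le C|x_t|^2$, and the errors have absolute sum $O(\delta)$. The flow has velocity $f(z)-(0,\lambda(\tau))$, where $\lambda\ge0$ vanishes wherever $\sigma<0$.

Put $R_t=\delta+\varepsilon\sum_{j<t}|y_j-z_j|$, with the sum restricted to the current interval. Clearly $|p_t-p(\varepsilon t)|\le CR_t$.

To bound $\sigma_t-\sigma(\varepsilon t)$ from above, go back to the last time at which the flow had $\sigma=0$, or to the start of the interval if there is none. There the difference is at most $C\delta$, by part 1 or the initial bound. Afterwards $\lambda(\tau)=0$, while $\lambda_j\ge0$. Hence $\sigma_t-\sigma(\varepsilon t)\le CR_t$.

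For the lower bound, fix a large constant $A'$. Go back to the last index $j\le t$ with $\sigma_j\ge-A'\delta$, or to the start if there is none. There $\sigma(\varepsilon j)-\sigma_j\le C\delta$. Let $\tilde x=x+\varepsilon H(y)^\dagger\nabla h(y)$, where $\dagger$ denotes the pseudoinverse. Lemma 1 gives
$$\tilde x^+=(I-H(y))\tilde x+O(|\tilde x|^2+\varepsilon^2).$$
For $j<i<t$ we have $\kappa(y_i)\le1-A'\delta$. If $A'$ is large, then $|\tilde x_{i+1}|\le(1-\delta)|\tilde x_i|+C\varepsilon^2$ for these $i$. It follows that $\sum_{j\le i<t}\lambda_i\le C\delta$. Since $\lambda(\tau)\ge0$, we get $\sigma(\varepsilon t)-\sigma_t\le CR_t$.

Thus $|y_t-z_t|\le CR_t$, and Gronwall's inequality proves part 3.

**Part 4.** Let $\nu_\varepsilon$ be the matrix-valued measure on $[0,T]$ with mass $x_tx_t^\top$ at $\varepsilon t$. These measures are positive semidefinite and have bounded total mass. Let $\nu$ be a weak limit point.

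The last bound of Proposition 2 gives $\int\langle2I-H(z),d\nu\rangle=0$. Write $\nu-\Sigma\,d\tau=X(\tau)\,d\varsigma$ for a positive scalar measure $\varsigma$. Then $X\in\operatorname{Sym}(\mathcal U(z))$ almost everywhere for $\varsigma$.

Sum the formula for $y^+-y$ in Lemma 1 against a $C^1$ test function. Summation by parts, part 2 and Definition 1 give $P(z)\nabla H(z)^\top[X]=0$ almost everywhere for $\varsigma$. By (FR), $X=0$. So $\nu_\varepsilon$ converges weakly to $\Sigma\,d\tau$. This limit has no atoms, which gives convergence on every interval. ∎

## Appendix B: The Delay Before Oscillation

In this appendix $\eta=1$ and $\Lambda$ is as in Theorem 2. We use Lemma 1 near the curve $\bar z$.

### B.1 An Almost Invariant Graph

Near $\bar z(\tau_*)$, write $w=Y(p)+O(p)\nu$, where $Y$ parametrizes $M$ and the columns of the matrix $O(p)$ are an orthonormal normal frame. These coordinates are $C^3$ when $g\in C^5$. They are Gevrey of order $s$, or analytic, when $g$ is. This holds because those classes are closed under products, composition and the implicit function theorem (Komatsu, 1979).

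In these coordinates a step is
$$p^+=p+a(p,\nu,\varepsilon),\qquad\nu^+=\nu+f(p,\nu,\varepsilon).$$
By Lemma 1, at $(\nu,\varepsilon)=(0,0)$ we have
$$a=0,\qquad f=0,\qquad\partial_\nu a=0,\qquad\partial_\nu f=-\mathsf H(p).$$
Here $\mathsf H(p)\succ0$ is the normal Hessian, and $\|I-\mathsf H(p)\|=\kappa(Y(p))$. Suppressing $\varepsilon$, define the defect of a graph $\nu=\varphi(p)$ by
$$R_\varphi(p)=\varphi(p)+f(p,\varphi(p))-\varphi\big(p+a(p,\varphi(p))\big).$$

**Lemma 6.** *On a fixed neighborhood of the crossing point, for all small $\varepsilon$, there is a map $\varphi$ with*
$$|\varphi|\le C\varepsilon,\qquad\operatorname{Lip}(\varphi)\le C,\qquad|R_\varphi|\le\varepsilon^2e^{-c\Lambda}.$$

*Proof.* **Finite smoothness.** Substitute $\varphi=\varepsilon\varphi_1+\varepsilon^2\varphi_2$ and expand. At each of the two orders, the unknown coefficient is multiplied by the invertible matrix $\mathsf H$. Since $a,f\in C^3$, solving gives $\varphi_1\in C^2$, $\varphi_2\in C^1$ and $R_\varphi=O(\varepsilon^3)$. This suffices.

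**Holomorphic approximation.** In the other two cases, write
$$f=-A(p,\nu)\nu+\varepsilon f_1,\qquad a=B(p,\nu)\nu+\varepsilon a_1 .$$
The four coefficients belong to the same class as $g$ and $h$, uniformly in $\varepsilon$, and $A(p,0)=\mathsf H(p)$.

We can approximate them to within $Ce^{-c\Lambda}$ by functions that are real on real points and holomorphic on a complex neighborhood of width $r=c\varepsilon\Lambda$, with uniformly bounded values and first derivatives. In the analytic case, use the coefficients themselves.

In the Gevrey case, multiply by a Gevrey cutoff. Integration by parts bounds the Fourier transform by $Ce^{-2c|k|^{1/s}}$. Now discard the frequencies $|k|>1/\varepsilon$. The error is at most $Ce^{-c\Lambda}$. For the remaining frequencies $r|k|\le c|k|^{1/s}$, which gives the bounds on the complex neighborhood.

Replace $a$ and $f$ by the maps formed from these approximations. For small $r$, the matrix $A(p,0)$ has a bounded inverse on the complex neighborhood.

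**Iteration.** Let $\Omega_j$ be the complex neighborhood of width $r-j\Gamma\varepsilon$ of a fixed real ball, where $\Gamma$ is a large constant. Put
$$\varphi_0=0,\qquad R_j=R_{\varphi_j},\qquad\Delta_j=A(p,0)^{-1}R_j,\qquad\varphi_{j+1}=\varphi_j+\Delta_j .$$
We claim that $|\varphi_j|\le C_0\varepsilon$ on $\Omega_j$ and $|R_j|\le C_1\varepsilon2^{-j}$ on $\Omega_{j+1}$. Here $C_1=\sup|f_1|$ and $C_0=2C_1\sup\|A(p,0)^{-1}\|$. This holds for $j=0$, and the bound on $\varphi_{j+1}$ follows by summing a geometric series.

Write $a^j=a(p,\varphi_j(p))$. Then $|a^j|,|a^{j+1}|\le C\varepsilon\le\Gamma\varepsilon/2$. On $\Omega_{j+2}$,
$$\begin{aligned}R_{j+1}={}&\big[R_j+f(p,\varphi_{j+1})-f(p,\varphi_j)\big]+\big[\Delta_j(p)-\Delta_j(p+a^{j+1})\big]\\&+\big[\varphi_j(p+a^j)-\varphi_j(p+a^{j+1})\big].\end{aligned}$$
Let $\|R_j\|$ be the supremum on $\Omega_{j+1}$. The first bracket is at most $C\varepsilon\|R_j\|$, because $\partial_\nu f=-A(p,0)+O(\varepsilon)$. By Cauchy's estimate on balls of radius $\Gamma\varepsilon/2$, each of the other two is at most $C\|R_j\|/\Gamma$. For large $\Gamma$ and small $\varepsilon$, the total is at most $\frac12\|R_j\|$. This proves the claim.

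Stop at $j=\lfloor r/(2\Gamma\varepsilon)\rfloor-1\asymp\Lambda$. Cauchy's estimate gives $\operatorname{Lip}(\varphi_j)\le C\varepsilon/r\le C$ near the real ball. Returning to the true $a$ and $f$ changes the defect by $O(e^{-c\Lambda})$. Since $\Lambda\gg\log(1/\varepsilon)$, decreasing $c$ absorbs the factor $\varepsilon^2$. ∎

### B.2 Proof of Theorem 2

As long as $|x_j|\le A\varepsilon$ for $j<t$, Lemma 1 shows that $y_j$ is an Euler scheme for $\bar z$ with local error $O(\varepsilon^2)$. Hence
$$|y_t-\bar z(\varepsilon t)|\le C_A\varepsilon.\tag{10}$$
It therefore suffices to maintain $|x_t|\le A\varepsilon$, for a large constant $A$.

Choose $\tau_1\in(0,\tau_*)$ so that $\bar z([\tau_*-\tau_1,\tau_*+\tau_1])$ lies inside the neighborhood of Lemma 6. On $[0,\tau_*-\tau_1/2]$ we have $\kappa(\bar z)\le1-c$. Induction with (1) and (10) gives $|x_t|\le C\varepsilon$ on this interval, with $C$ independent of $A$.

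From time $\tau_*-\tau_1$ onward, put $\Delta_t=\nu_t-\varphi(p_t)$. Initially $|\Delta_t|\le C\varepsilon$. Subtracting the definition of the defect from the update gives
$$\Delta^+=\Delta+\big[f(p,\nu)-f(p,\varphi)\big]+\big[\varphi(p+a(p,\varphi))-\varphi(p+a(p,\nu))\big]+R_\varphi .$$
While $|\nu|\le A\varepsilon$, we have $\partial_\nu f=-\mathsf H+O(\varepsilon)$ and $\partial_\nu a=O(\varepsilon)$, with constants depending on $A$. By (10) and Lemma 6,
$$|\Delta_{t+1}|\le\big(\kappa(\bar z(\varepsilon t))+C_A\varepsilon\big)|\Delta_t|+\varepsilon^2e^{-c\Lambda}.$$

By time $\tau_*-\tau_1/2$, the contribution of the initial error has shrunk by a factor $e^{-c/\varepsilon}\le e^{-c\Lambda}$. Afterwards $\kappa(\bar z(\tau))\le1+C(\tau-\tau_*)_+$. So for $\varepsilon t\le\tau_*+c_0\sqrt{\varepsilon\Lambda}$, every product of consecutive amplification factors is at most $C_Ae^{Cc_0^2\Lambda}$. There are $O(1/\varepsilon)$ forcing terms, and therefore
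$$|\Delta_t|\le C_A\,\varepsilon\,e^{(Cc_0^2-c)\Lambda}.$$
The constants $c$ and $C$ in the exponent do not depend on $A$. For small $c_0\le\tau_1$, the right side is $o(\varepsilon)$. Thus $|x_t|=|\nu_t|\le|\varphi(p_t)|+o(\varepsilon)\le A\varepsilon$ persists, and (10) gives the first claim.

Decrease $c_0$ if necessary so that $\tau_*+c_0\sqrt{\varepsilon\Lambda}\le T$. At the last step before this time, the crossing hypothesis gives
$$S(w_t)\ge2+c\sqrt{\varepsilon\Lambda}-C\varepsilon .$$
Finally, $S$ is locally Lipschitz and $S(z(\varepsilon t))\le2$, so $|w_t-z(\varepsilon t)|$ is also at least a positive constant times $\sqrt{\varepsilon\Lambda}$. ∎
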